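# Generative Behavior Cloning Without a Clock: Recovery and Horizon-Free Guarantees for Arbitrary Demonstrators

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, generative behavior cloning fits one policy to the pooled steps of all demonstrations and never tells it the time. The theory for arbitrary demonstrators in continuous control has instead required a policy for each time step. It covers only the demonstrator's initial distribution, and its bounds grow with the horizon.

We analyze the time-invariant policy, answering a question of Block et al. (2023). For every bounded cost and window length $W$, its average cost exceeds the demonstrator's worst expected $W$-step average by $O(W\kappa)$ plus a tracking error, where $\kappa$ measures the per-step error. This level is reached within about $W^2$ steps, up to logarithms and accuracy factors, from any state near the data. The demonstrator need not be Markov, continuous, stabilizing or mixing. We also find the exact error tolerance for finishing a task. Every imitator of $H$-step demonstrations finishes if its per-step KL error is below $\log\sec\frac{\pi}{H+1}$, and above this value some imitators can run forever.

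For samplers that are accurate only in a transport distance, we filter the inference-time noise through the error dynamics of the plant. This accommodates process noise, partial observation, chunks of length one, and objects that stay where they are left. The horizon-free bounds in this case require accuracy uniformly near the data.

## 1 Introduction

Generative policies such as Diffusion Policy [7] reproduce demonstrations that hesitate, branch and double back. Block, Jadbabaie, Pfrommer, Simchowitz and Tedrake [3] gave the first general explanation. They showed that an accurate conditional sampler, combined with stabilizing low-level controllers and with noise added in both training and execution, matches the per-step distributions of an arbitrary demonstrator.

Their policy receives the time index and the full state, whereas deployed policies typically receive neither. They identified this gap as open and suggested that closing it would require combining distribution matching with a cost-to-go.

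Removing the clock creates a new way to fail. A policy that cannot tell the outward half of a motion from the return may repeat valid motions indefinitely, and such cycling is a prominent failure of short-context policies in experiments [21]. It also creates an opportunity, since a robot that is pushed back to an earlier stage can resume from there. We therefore ask:

> *When does a time-invariant clone of arbitrary demonstrations keep performing, finish its task, and recover after being displaced?*

### 1.1 Contributions

Our main result can be summarized as follows.

**Theorem (informal).** *Fix a cost with values in $[0,1]$ and a window length $W$, both unknown to the learner. Let $J_W$ be the largest expected average cost that the demonstrator pays over the $W$ steps following a given state. Start a time-invariant clone with per-step error $\kappa$ anywhere near the demonstrations. With high probability, at every time $t$ before its first gross error,*

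$$\frac1t\sum_{j\le t}\mathrm{cost}_j\;\le\;J_W+(\text{tracking error})+O(W\kappa)+\widetilde O\big(W/\sqrt t\big).$$

*With a uniformly accurate sampler and contracting error dynamics, gross errors are exponentially rare.*

The result has four components.

1. **Errors do not compound** (Theorems 1 and 3). The bound remains informative after the imitator's trajectory law has become nearly singular to the demonstrator's. It also gives recovery from displacement without recovery demonstrations. The term $W\kappa$ and the $W^2$ recovery time are sharp.
2. **Completion has an exact threshold** (Theorem 2). For demonstrations of length at most $H$, it is $\log\sec\frac{\pi}{H+1}$ nats per step. If the state reveals the elapsed time to within $W$ steps, the tolerance is at least $1/(40W^2)$, however long the task.
3. **Distribution matching needs no clock** (Theorem 3(c)). From the demonstrator's initial distribution, the clone approximately reproduces the occupancy measure and the law of the final state.
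4. **The plant need not forget** (Section 4). Correlating the inference-time noise removes the minimum chunk length for linear plants and allows coordinates that never contract.

### 1.2 Key Ideas

**Reading the rollout in both directions.** The demonstrator has a cost-to-go along its own trajectories. It depends on hidden plans, so it jumps whenever the clone switches between demonstrations. We split the jumps into two sums. One is a martingale in forward time, and the other is a martingale in reversed time. Both concentrate, with no mixing assumption.

**Filtering the noise.** Independent noise masks the deviation from a demonstration only after that deviation has decayed, which is why [3] needs long chunks. We pass the noise through the same linear map as the deviation, and then top up its variance. The sum of noise and deviation then evolves as a Gaussian with the training covariance.

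### 1.3 Related Work

**Compounding error.** Errors that leave the demonstrated states compound [17]. Interactive methods avoid this when the expert has a value function with bounded advantages [18]. Log-loss cloning has horizon-free guarantees when the whole trajectory law can be learned [10]. In continuous control, compounding can be exponential [19]. Chunking and exploratory data remove it for deterministic Markov experts under stability assumptions [22]. Cao and Xie [5] extend the approach of [3] to stochastic dynamics, with time-indexed policies and bounds polynomial in the horizon. A separate tradition obtains convergence by imposing a Lyapunov function on the learner [12]. We impose none.

**Time-invariant policies.** It is classical that a Markov policy can reproduce the occupancy measure of a history-dependent one [8, 1, 13]. That identity concerns expectations, the exact policy, and one initial distribution. Lazzati et al. [14] observe that a time-invariant clone can miss a deadline that every demonstration meets. We bound the extra time, from other starts and under error. Inference-time noise and the replica coupling are due to [3].

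**Markov chains.** Forward–backward martingales originate with Lyons and Zheng [15]; see also [20, 16]. Standard Hoeffding inequalities for Markov chains assume a spectral gap [9], which our chains may lack. Our quadratic slowdown parallels the bound of Chen, Lovász and Pak [6] for collapsing a lifted chain. The constant $\cos\frac{\pi}{H+1}$ is the largest numerical radius of a contraction whose $H$-th power vanishes [11]. Corollary 5.2(b) can also be derived from that fact and Berger's power inequality [2], but we prove it directly. Our change of measure follows concentrated differential privacy [4].

### 1.4 Organization

Section 2 gives the setting, Section 3 states the results, and Section 4 instantiates them. Section 5 proves the central inequality. The appendices contain the coupling argument and the lower bounds.

## 2 Setting

**Notation and preliminaries.** All spaces are standard Borel and all maps are measurable. Norms are Euclidean or operator norms. We use the Donsker–Varadhan inequality $\mathbb E_QX\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X$. We also use Hoeffding's lemma: if $X$ lies in an interval of length $L$, then $\mathbb Ee^{X}\le e^{\mathbb EX+L^2/8}$.

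**Dynamics and demonstrations.** States evolve as $s'=F(s,a,w)$, with fresh process noise $w\sim\nu$. An action may be a raw input or a chunk of feedback controllers.

A *demonstrator* is any stationary sequence $(s_h,a_h,w_h)_{h\in\mathbb Z}$ that obeys the dynamics, with $w_h\sim\nu$ independent of $(s_h,a_h)$. Let $\rho$ be the law of $(s_0,a_0)$ and $\rho_S$ the law of $s_0$.

Episodic tasks are a special case. An episode ends at step $T$ with an action $\mathsf{stop}$, which resets the state to an independent draw from $\mu_1$. Concatenating independent episodes with a stationary time origin gives a demonstrator with

$$\bar H\,\mathbb E_\rho f=\mathbb E\sum_{h=1}^Tf(s_h,a_h),\qquad \bar H=\mathbb ET,\tag{2.1}$$

where the sum runs over one episode. Thus $\rho$ is the usual pooled training distribution. We call the demonstrator *$H$-episodic* if $T\le H$, where $H\ge2$. The imitator's trajectory is $(\hat s_t,\hat a_t)_{t\ge1}$, and $\tau$ is the first round in which it plays $\mathsf{stop}$.

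**Desideratum.** The imitator should perform well under every cost for which the demonstrator has a bounded cost-to-go. Write $c_h=c(s_h,a_h,s_{h+1})$.

**Definition 2.1 (Width).** A cost $c$ has *width* $B$ if $|c_h|\le B$ almost surely and there is a process $G_h\in[0,B]$, jointly stationary with the demonstration, such that

$$\mathbb E[c_0+G_1-G_0\mid s_0]\le0.$$

The process $G$ may depend on the entire demonstration, including its future. It need not be defined off the demonstrations, and the learner never sees it.

**Example 2.2 (Windows).** For any cost $\ell\in[0,1]$ and integer $W\ge1$, put

$$J_W=\operatorname{ess\,sup}\ \mathbb E\Big[\frac1W\sum_{j=0}^{W-1}\ell_j\,\Big|\,s_0\Big].$$

Then $\ell-J_W$ has width $W$. Indeed, $G_h=\sum_{j=0}^{W-1}(1-\frac{j+1}W)\ell_{h+j}$ satisfies $\ell_0+G_1-G_0=\frac1W\sum_{j=0}^{W-1}\ell_j$.

## 3 Pooled conditional sampling suffices without a clock

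### 3.1 Simplified guarantees under KL error

We first suppose that the state is observed and that errors are measured in KL divergence. The dynamics are arbitrary. The *pooled policy* $\bar\pi(\cdot\mid s)$ is the law of $a$ given $s$ under $\rho$.

Let the imitator start from a law $\mu$, and let $\hat\pi_t$ be the law of its action given its history. Set

$$K_0=\mathrm{KL}(\mu\|\rho_S),\qquad k_t=\mathrm{KL}\big(\hat\pi_t\,\|\,\bar\pi(\cdot\mid\hat s_t)\big).$$

For $\mu=\mu_1$, (2.1) gives $K_0\le\log\bar H$. If $\rho$ is uniform on $N$ recorded steps, then $K_0\le\log N$ for a start at any recorded state.

**Theorem 1 (No compounding).** *If $c$ has width $B$ and $\frac1t\sum_{j\le t}\mathbb Ek_j\le\kappa^2/2$, then*

$$\frac1t\,\mathbb E\sum_{j\le t}c(\hat s_j,\hat a_j,\hat s_{j+1})\le\sqrt5\,B\Big(\kappa+\sqrt{2K_0/t}\Big).$$

*In particular, every $\ell\in[0,1]$ has expected average at most $J_W+\sqrt5\,W(\kappa+\sqrt{2K_0/t})$ for every $W$.*

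**Theorem 2 (The completion threshold).** *Let $g_H=\log\sec\frac\pi{H+1}\sim\frac{\pi^2}{2H^2}$. Consider $H$-episodic demonstrators, and imitators with $k_t\le k$ almost surely for all $t$.*

*(a) If $k<g_H$, then*

$$\mathbb E\tau\le\frac2{g_H-k}\Big(K_0+\log\frac{4g_H}{g_H-k}\Big).$$

*(b) For every $H\ge3$ and $k>g_H$, there are a demonstrator and a time-invariant Markov imitator, started from $\mu_1$, with $\mathbb P(\tau=\infty)>0$.*

*(c) Suppose some function $\varphi$ satisfies $|\varphi(s_h)-h|\le W/2$ at every step $h$ of every episode, with $W\ge1$. If $k\le1/(40W^2)$, then*

$$\mathbb E\tau\le4H+40W^2(K_0+1).$$

By (c), the required accuracy depends on how ambiguous the demonstrations are about elapsed time. A long task with short hesitations tolerates constant error and is completed in linear time.

### 3.2 A general guarantee via filtered noise

A continuous sampler usually misses the support of $\bar\pi$, which makes $k_t$ infinite. We now allow this. We also give the policy only an observation $o(s)\in\mathbb R^m$.

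At deployment the dynamics are $F(s,a,w;\zeta)$. An adversary chooses the disturbance $\zeta_t$ from a fixed set, knowing the past and $w_t$. The demonstrations correspond to $\zeta=0$.

Fix $\sigma>0$ and matrices $A(a)$ with $\|A(a)\|\le1$ and $A(\mathsf{stop})=0$. Put $\Sigma(a)=I-A(a)A(a)^\top$.

> **Algorithm 1: Pooled cloning with filtered noise**
>
> *Training.* Draw $(s,a)\sim\rho$ and an independent $z\sim\mathcal N(0,\sigma^2I)$. Set $y=o(s)+z$. Fit a sampler $\hat\pi(\cdot\mid y)$ to the conditional law $\bar\pi_\sigma(\cdot\mid y)$ of $a$ given $y$.
>
> *Deployment.* Let $\xi_t$ be independent standard Gaussians and let $n_1=\sigma\xi_1$. In round $t$, set
> $$y_t=o(\hat s_t)+n_t,\qquad\hat a_t\sim\hat\pi(\cdot\mid y_t),\qquad n_{t+1}=A(\hat a_t)n_t+\sigma\Sigma(\hat a_t)^{1/2}\xi_{t+1}.$$

With $A\equiv0$, this is the algorithm of [3] with the time index removed.

**Assumption 3.1 (Local response).** There are a distance $d$ on actions, a set $\mathcal G$ of state–action pairs, and numbers $r,\delta,b$ with the following properties.

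1. If $d(\hat a,a)\le\delta$, then $A(\hat a)=A(a)$, and $\hat a=\mathsf{stop}$ exactly when $a=\mathsf{stop}$.
2. Let $(s,a)\in\mathcal G$, $\|o(\hat s)-o(s)\|\le r$ and $d(\hat a,a)\le\delta$. For all $w$ and $\zeta$, the successors $s'=F(s,a,w)$ and $\hat s'=F(\hat s,\hat a,w;\zeta)$ satisfy
$$o(\hat s')-o(s')=A(a)\big(o(\hat s)-o(s)\big)+\Sigma(a)^{1/2}e\quad\text{for some }\|e\|\le b.$$
3. Either every $A(a)$ is diagonal, or $\|A(a)\|\le\gamma<1$ for all $a$.

For a cost $c$, let $\omega$ be the supremum of $c(\hat s,\hat a,\hat s')-c(s,a,s')$ over the transitions in item 2. If $c$ is $L$-Lipschitz in each of $o(s)$, $a$ and $o(s')$, then $\omega\le L(2r+\delta+b)$. This is the tracking error.

**Definition 3.2 (Sampler accuracy).** The sampler is *$(\kappa_0,\delta,\Delta)$-accurate* if $\hat a\sim\hat\pi(\cdot\mid y)$ can be coupled, measurably in $y$, with an action $\tilde a$ such that:

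- $\tilde a$ has a density $\lambda(y,\cdot)\in[e^{-\kappa_0},e^{\kappa_0}]$ relative to $\bar\pi_\sigma(\cdot\mid y)$;
- $\mathbb P(d(\hat a,\tilde a)>\delta\mid y)\le\Delta(y)$.

The sampler may therefore misweight modes, misplace actions, and occasionally fail outright. The case $\kappa_0=0$ is the transport error of [3].

**Definition 3.3 (Starts and faults).** A start is *$(C,D)$-covered* if $\hat s_1$ can be coupled with a state $s_1$ whose law is at most $C\rho_S$, so that $\|o(\hat s_1)-o(s_1)\|\le D$. The pair is independent of the $\xi_t$.

In round $t$, take $\tilde a_t$ from Definition 3.2, and draw $\tilde s_t$ from the training law of $s$ given $(y,a)=(y_t,\tilde a_t)$. Call $(\tilde s_t,\tilde a_t)$ the *replica*, and put $z_t=y_t-o(\tilde s_t)$. There are two kinds of *fault*:

- a *noise fault* occurs if $\|n_t\|>r/2$;
- a *sampling fault* occurs if $\|z_t\|>r/2$, or $(\tilde s_t,\tilde a_t)\notin\mathcal G$, or $d(\hat a_t,\tilde a_t)>\delta$.

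Let $q=2m\exp(-r^2/(16m\sigma^2))$ in the diagonal case. In the other case, replace $r$ by $(1-\gamma)r$ in this formula. Define

$$\kappa^2=\kappa_0^2+\frac{b^2}{\sigma^2},\qquad\Gamma=\frac D\sigma+\sqrt{2\log C},\qquad\varepsilon=e^{\kappa_0}\,\mathbb E\Delta(y)+\rho(\mathcal G^c)+q,$$

where the expectation is under the training distribution.

**Theorem 3.** *Suppose Assumption 3.1 holds, the sampler is $(\kappa_0,\delta,\Delta)$-accurate, and the start is $(C,D)$-covered.*

*(a) (Performance.) Let $c$ have width $B$. With probability at least $1-p$, simultaneously for all $t$ before the first fault,*

$$\frac1t\sum_{j\le t}c(\hat s_j,\hat a_j,\hat s_{j+1})\le\omega+\sqrt5\,B\Big(\kappa+\frac{\Gamma+\sqrt{2\log(2t^2/p)}}{\sqrt t}\Big).$$

*(b) (Completion.) If the demonstrator is $H$-episodic, then*

$$\mathbb P(\tau>t,\ \text{no fault by round }t)\le\exp\Big(-\frac12\Big[\Big(\frac\pi{H+1}-\kappa\Big)\sqrt t-\Gamma\Big]_+^2\Big).$$

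*(c) (Distribution matching.) Suppose the demonstrator is $H$-episodic and $\hat s_1\sim\mu_1$. The run can be coupled with an episode $(s_j^\star,a_j^\star)_{j\le\tau^\star}$ that satisfies*

$$\mathbb E\sum_{j\le\tau^\star}f(s^\star_j,a^\star_j)=\mathbb E\sum_{h\le T}f(s_h,a_h)\quad\text{for all bounded }f.$$

*Except with probability $\frac12\kappa\sqrt{\bar H}+\bar H\varepsilon+2\sqrt{\bar Hq}$, we have $\tau=\tau^\star$, and every $j\le\tau$ has $\|o(\hat s_j)-o(s_j^\star)\|\le r$ and $d(\hat a_j,a_j^\star)\le\delta$.*

Taking $f$ supported on $\{a=\mathsf{stop}\}$ in (c) shows that $s^\star_{\tau^\star}$ has exactly the law of the demonstrator's final state.

**Proposition 3.4 (Faults are rare).** *In the setting of Theorem 3, let $p_t$ be the probability of a fault by round $t$.*

*(a) (Average accuracy.) We have $p_t\le tq+e^{(D^2/\sigma^2+\kappa^2t)/2}\sqrt{Ct\varepsilon}$.*

*(b) (Uniform accuracy.) Suppose $\|A(a)\|\le\gamma<1$ for all $a$, and $\rho(\mathcal G)=1$. Let $\mathcal O$ be the support of $o(s)$ under $\rho$. Suppose that every ball of radius $\sigma$ centered in $\mathcal O$ has mass at least $1/N$, and that $\Delta\le\Delta_\infty$ within distance $r$ of $\mathcal O$. If $x\ge0$ satisfies*

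$$D+\frac{b+2\sigma(\sqrt m+x)}{1-\gamma}\le\frac r2,\tag{3.1}$$

*then $p_t\le t\big(\Delta_\infty+(1+e^{\kappa_0}N)e^{-x^2/2}\big)$.*

### 3.3 Sharpness

**Proposition 3.5.** *For every multiple $W$ of $8$, there are a finite plant and a demonstrator for which (a) and (b) hold.*

*(a) For every $\kappa$, some imitator with $k_t\le\kappa^2/2$ has long-run average cost $J_W+\frac12\tanh(W\kappa/8)$, for a cost with values in $\{0,1\}$.*

*(b) For every time-invariant Markov policy, there are a demonstrated start and a $\{0,1\}$-valued cost with $J_W=3/4$ such that, with probability at least $1/2$, the policy pays $1$ in each of its first $W^2/32$ rounds.*

*(c) There is also a $2$-episodic demonstrator in $\mathbb R^m$ for which the exact sampler $\bar\pi_\sigma$ has $\mathbb E\tau=2$ under Algorithm 1. Without inference-time noise, the same sampler has $\mathbb P(\tau\le t)\le t(8/9)^{m/4}$.*

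### 3.4 Merits and Drawbacks of the Assumptions

Theorems 1 and 2 measure error along the imitator's own trajectory, and Proposition 3.4(b) requires uniform accuracy near the data. Both are stronger than a small average training loss. Some such condition is needed for a horizon-free bound, because a rare but irreversible mistake eventually occurs [17].

Average accuracy does suffice for Theorem 3(c). It also suffices over any period in which $\kappa^2t$ is moderate and $t\varepsilon$ is small. This includes a recovery period of order $B^2$ when $B\kappa\lesssim1$.

The observation need not determine the state or the demonstrator's decision. We do require that states which look alike respond alike to a demonstrated action. Arbitrary aliasing cannot be handled: if an unobserved bit determines which of two actions is fatal, no policy can match a demonstrator who sees that bit.

## 4 Instantiations for Control

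**Example 4.1 (Stabilized chunks with partial observation).** As in [3], let an action be a chunk of $\tau_c$ feedback controllers. Suppose that, whenever $\|\hat x_0-x_0\|\le R$, a demonstrated chunk obeys the incremental stability bound

$$\|\hat x_i-x_i\|\le M\big(e^{-\eta i}\|\hat x_0-x_0\|+\delta\big),$$

where $\delta$ covers controller error and disturbances.

Let $o$ be a $1$-Lipschitz function of the last $\tau_o$ states. Suppose that observations within $r$ of each other force the current states to be within $R$. Then Assumption 3.1 holds with $A=0$ and

$$b=M\sqrt{\tau_o}\,\big(Re^{-\eta(\tau_c-\tau_o)}+\delta\big).$$

The observation only has to place the state in the controller's basin.

**Example 4.2 (No chunking).** Let $x'=A_0x+B_0u+w+\zeta$ be stabilizable, with $w$ of arbitrary law and $\|\zeta\|\le\bar\zeta$. Choose a gain $K$, and coordinates in which $A=A_0+B_0K$ has norm $\gamma<1$. Take $o(x)=x$ and $a=u-Kx$. Assumption 3.1 holds for every $r$, with

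$$b=\frac{\|B_0\|\delta+\bar\zeta}{\sqrt{1-\gamma^2}}.$$

The policy reacts at every step. Adding an $\eta$-Lipschitz function of $x$ to the dynamics adds $\eta r$ to the numerator.

**Example 4.3 (Objects at rest).** Suppose each action leaves some coordinates unchanged and drives the remaining ones to within $b$ of their demonstrated values. Let $A(a)$ project onto the unchanged coordinates. Algorithm 1 holds the noise on resting objects fixed and refreshes it elsewhere. Theorem 3 and Proposition 3.4(a) apply, although the plant violates the incremental stability assumed in [3].

For recorded data, $\bar\pi_\sigma$ is explicit, which gives a guarantee with no learning assumption.

**Corollary 4.4.** *Take any recorded episodes of a deterministic plant, each of length at most $H$, with $N$ steps in total. Let $\hat\pi$ play the recorded action $a_i$ with probability proportional to $\exp(-\|y-o(s_i)\|^2/(2\sigma^2))$. Suppose Assumption 3.1 holds at every recorded step, with $\|A(a)\|\le\gamma<1$ and $b\le\sigma/H$, and suppose (3.1) holds. Let*

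$$t=\Big\lceil H^2\big(D/\sigma+\sqrt{2\log N}+\sqrt{2\log(1/p)}\big)^2\Big\rceil.$$

*From every state whose observation is within $D$ of a recorded one, Algorithm 1 stops by round $t$, within $r$ of a recorded final observation, with probability at least $1-p-t(N+1)e^{-x^2/2}$.*

*Proof.* Take $\rho$ uniform on the recorded steps. Then $\hat\pi=\bar\pi_\sigma$, so $\kappa_0=0$ and $\Delta=0$. The start is $(N,D)$-covered, and $\frac\pi{H+1}-\frac1H\ge\frac1H$ for $H\ge2$. Apply Theorem 3(b) and Proposition 3.4(b). ∎

## 5 Analysis Overview

### 5.1 The pooled chain

Let $R$ be a random record, with components $Y(R)$ and $Y'(R)$ that have the same law. The *pooled chain* starts from $Y_1\sim\mathrm{law}(Y)$. It then draws $R_j$ from the law of $R$ given $Y=Y_j$, and sets $Y_{j+1}=Y'(R_j)$. Every $R_j$ has the law of $R$.

**Lemma 5.1 (Two-sided inequality).** *Let $\alpha,\beta\ge0$ be bounded functions of $R$. Put $\bar\alpha(y)=\mathbb E[\alpha\mid Y=y]$ and $\bar\beta(y)=\mathbb E[\beta\mid Y'=y]$. If $\bar\alpha\bar\beta\le\Lambda^2$ almost everywhere and $\mathbb E\alpha\,\mathbb E\beta\le\Lambda^2$, then*

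$$\mathbb E\prod_{j\le t}\sqrt{\alpha(R_j)\beta(R_j)}\le\Lambda^t.$$

*Proof.* With the convention $0/0=0$, define

$$M=\bar\alpha(Y_1)\prod_{j\le t}\frac{\alpha(R_j)}{\bar\alpha(Y_j)},\qquad M^*=\bar\beta(Y_{t+1})\prod_{j\le t}\frac{\beta(R_j)}{\bar\beta(Y_{j+1})}.$$

Each numerator vanishes almost surely when its denominator does. Integrating out $R_t,\dots,R_1$ in this order gives $\mathbb EM\le\mathbb E\alpha$.

Given $Y_{j+1}$, the record $R_j$ is independent of all later records, and it has the law of $R$ given $Y'=Y_{j+1}$. Integrating in the opposite order therefore gives $\mathbb EM^*\le\mathbb E\beta$. Finally,

$$\prod_{j\le t}\alpha(R_j)\beta(R_j)=MM^*\prod_{j=2}^t\bar\alpha(Y_j)\bar\beta(Y_j)\le MM^*\Lambda^{2(t-1)}.$$

Take square roots and apply Cauchy–Schwarz. ∎

We apply the lemma to records that contain the demonstrated step $(s_0,a_0,s_1)$. Call such a record *admissible* if there is a kernel $\mathsf K$ such that, given the whole demonstration and its annotations (such as $G$), we have $Y\sim\mathsf K(\cdot\mid s_0)$ and $Y'\sim\mathsf K(\cdot\mid s_1)$. The two may be dependent. Adding annotations to the record does not change the law of the other components of the pooled chain.

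**Corollary 5.2.** *The pooled chain of an admissible record has the following properties.*

*(a) If $c$ has width $B$ and $S_t=\sum_{j\le t}c(R_j)$, then $\mathbb Ee^{\theta S_t}\le e^{5\theta^2B^2t/2}$ for all $\theta\ge0$.*

*(b) If the demonstrator is $H$-episodic, the first $t$ records contain no $\mathsf{stop}$ with probability at most $\cos^t\frac\pi{H+1}$.*

*Proof.* (a) Take $\alpha=e^{2\theta(c_0+G_1)}$ and $\beta=e^{-2\theta G_1}$, so that $\sqrt{\alpha\beta}=e^{\theta c_0}$. Let $\bar G(y)=\mathbb E[G_0\mid Y=y]$.

By stationarity and admissibility, $(Y',G_1)$ has the law of $(Y,G_0)$. Hence $\mathbb E[G_1\mid Y'=y]=\bar G(y)$. Definition 2.1 and admissibility give $\mathbb E[c_0+G_1\mid Y=y]\le\bar G(y)$.

Since $c_0+G_1\in[-B,2B]$ and $G_1\in[0,B]$, Hoeffding's lemma yields

$$\bar\alpha\le e^{2\theta\bar G+9\theta^2B^2/2},\qquad\bar\beta\le e^{-2\theta\bar G+\theta^2B^2/2}.$$

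The same bounds hold for $\mathbb E\alpha$ and $\mathbb E\beta$, with $\mathbb EG_0$ in place of $\bar G$. Apply Lemma 5.1 with $\Lambda^2=e^{5\theta^2B^2}$.

(b) Let $\vartheta=\pi/(H+1)$ and $v_h=\sin(h\vartheta)$. Let $h$ and $h'$ be the positions of steps $0$ and $1$ within their episodes. Thus $h'=1$ after a $\mathsf{stop}$, and $h'=h+1$ otherwise. Take

$$\alpha=v_{h+1}/v_h,\qquad\beta=v_{h'-1}/v_{h'}.$$

Then $\alpha\beta=\mathbf 1\{a_0\ne\mathsf{stop}\}$. Because $(Y',h')$ has the law of $(Y,h)$,

$$\bar\alpha(y)+\bar\beta(y)=\mathbb E\Big[\frac{v_{h+1}+v_{h-1}}{v_h}\,\Big|\,Y=y\Big]=2\cos\vartheta.$$

So $\bar\alpha\bar\beta\le\cos^2\vartheta$, and likewise $\mathbb E\alpha\,\mathbb E\beta\le\cos^2\vartheta$. Apply Lemma 5.1. ∎

### 5.2 Derivation of Theorems 1 and 2

Take $Y=s_0$ and $Y'=s_1$. The pooled chain is then the rollout of $\bar\pi$ from $\rho_S$. Call its law $P$, and let $Q$ be the imitator's law.

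*Proof of Theorem 1.* Over $t$ rounds, the chain rule gives $\mathrm{KL}(Q\|P)\le K_0+t\kappa^2/2$. By Donsker–Varadhan and Corollary 5.2(a),

$$\theta\,\mathbb E_QS_t\le K_0+t\kappa^2/2+5\theta^2B^2t/2.$$

Optimizing over $\theta$ gives $\mathbb E_QS_t\le B\sqrt{10t(K_0+t\kappa^2/2)}$, which implies the claim. ∎

*Proof of Theorem 2(a) and (c).* Suppose that $P(\tau>t)\le e^{-g(t-t_0)}$ for all integers $t\ge0$. Then $\tau$ is stochastically dominated under $P$ by $t_0+1$ plus an exponential variable of rate $g$.

The KL divergence up to round $\tau\wedge t$ is at most $K_0+k\,\mathbb E_Q[\tau\wedge t]$. Apply Donsker–Varadhan to $\eta(\tau\wedge t)$, with $k<\eta<g$, and let $t\to\infty$. This gives

$$(\eta-k)\,\mathbb E_Q\tau\le K_0+\eta(t_0+1)+\log\frac g{g-\eta}.\tag{5.1}$$

For (a), Corollary 5.2(b) allows $g=g_H$ and $t_0=0$. Take $\eta=(g_H+k)/2$ and use $g_H\le\log2$.

For (c), let $c=1+\varphi(s)-\varphi(s')$ on ordinary steps and $c=-W$ on stops. The process $G_h=\varphi(s_h)-h+W/2$, with $h$ counted within the episode, shows that $c$ has width $W$. On $\{\tau>t\}$ the sum telescopes, so $S_t\ge t-(H+W-1)$ almost surely under $P$.

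Corollary 5.2(a) with $\theta=1/(5W^2)$ now gives the required tail bound, with $g=1/(10W^2)$ and $t_0=2(H+W-1)$. Taking $\eta=g/2$ in (5.1) yields

$$\mathbb E_Q\tau\le4(H+W)+40W^2(K_0+\log2)\le4H+40W^2(K_0+1).\qquad∎$$

### 5.3 Proof overview of Theorem 3

Until the first fault, the replicas follow a pooled chain with two perturbations. Its Gaussian innovations are shifted by at most $b$, and its actions are reweighted by $\lambda$. Both have controlled likelihood ratios, so the tails of Corollary 5.2 transfer to the actual run. Appendix A gives the full argument.

## 6 Discussion

A time-invariant clone inherits the performance that the demonstrator sustains over short windows, from any start that the data cover. Its sensitivity to error is set by the length of those windows. The lower bounds show how a small bias can turn an ambiguous stretch of demonstration into a trap, which is one possible mechanism for the cycling reported in [21].

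Two limitations remain. Algorithm 1 needs an approximate linear description of how small deviations propagate, and we do not address learning it. The uniform fault bound also excludes coordinates that never contract, so our guarantees for resting objects cover finite periods only.

## Appendix A: Imitation with Filtered Noise

### A.1 The coupling

Extend a training sample by setting

$$s'=F(s,a,w),\qquad y'=o(s')+A(a)z+\sigma\Sigma(a)^{1/2}\xi,$$

where $\xi$ is an independent standard Gaussian. Given the demonstration, $y'-o(s')$ has law $\mathcal N(0,\sigma^2I)$, because $AA^\top+\Sigma=I$. The record $(y,s,a,s',y')$ is therefore admissible, with $Y=y$ and $Y'=y'$.

Now consider the actual run together with its replicas. Put $e_1=o(\hat s_1)-o(s_1)$ and $s_{t+1}=F(\tilde s_t,\tilde a_t,w_t)$, using the run's own process noise.

If there is no fault through round $t$, then $o(\hat s_t)-o(\tilde s_t)=z_t-n_t$ has norm at most $r$, and Assumption 3.1 applies. Let $e_{t+1}$ be the least-norm residual that it provides. Writing $A_t=A(\tilde a_t)$ and $\Sigma_t=\Sigma(\tilde a_t)$, we have

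$$o(\hat s_{t+1})=o(s_{t+1})+A_t(z_t-n_t)+\Sigma_t^{1/2}e_{t+1}.$$

Adding $n_{t+1}$ cancels the term $A_tn_t$. With $\bar\xi_j=\xi_j+e_j/\sigma$, this gives

$$y_1=o(s_1)+\sigma\bar\xi_1,\qquad y_{t+1}=o(s_{t+1})+A_tz_t+\sigma\Sigma_t^{1/2}\bar\xi_{t+1}.\tag{A.1}$$

After the first fault, continue the replicas separately from the actual run, using (A.1) with $e=0$. Each $e_j$ is determined before $\xi_j$ is drawn. Moreover, $\|e_1\|\le D$ and $\|e_j\|\le b$ for $j\ge2$. Let $Q$ be the law of this construction.

Define $P$ by changing two conditional laws in each round: $\bar\xi_j$ becomes a standard Gaussian, and $\tilde a_j$ is drawn from $\bar\pi_\sigma(\cdot\mid y_j)$. All other conditional laws are kept, including that of $\hat a_j$ given $(y_j,\tilde a_j)$.

By (A.1), the replicas under $P$ have the transitions of the pooled chain. The law of $y_1$ is at most $C$ times the stationary law.

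### A.2 Change of measure

**Lemma A.1.** *Let $K_t=(D^2/\sigma^2+\kappa^2t)/2$, and let $E$ depend on the first $t$ rounds. For every $\alpha>1$,*

$$Q(E)\le P(E)^{1-1/\alpha}e^{(\alpha-1)K_t}.$$

*If $E$ is an event about the replicas that has probability at most $e^{-u^2/2}$ under the stationary pooled chain, where $u\ge0$, then*

$$Q(E)\le\exp\big(-\tfrac12[u-\Gamma-\kappa\sqrt t\,]_+^2\big).\tag{A.2}$$

*Proof.* The likelihood ratio is

$$L=\prod_{j\le t}\lambda(y_j,\tilde a_j)\exp\Big(\frac{\langle e_j,\bar\xi_j\rangle}\sigma-\frac{\|e_j\|^2}{2\sigma^2}\Big).$$

Under $P$, the $j$-th Gaussian factor has conditional $\alpha$-th moment $\exp(\alpha(\alpha-1)\|e_j\|^2/(2\sigma^2))$.

For the weights, let $\psi(\alpha)=\log\int\lambda^\alpha\,d\bar\pi_\sigma$. Then $\psi(0)=\psi(1)=0$. Also $\psi''\le\kappa_0^2$, since $\psi''$ is a variance of $\log\lambda\in[-\kappa_0,\kappa_0]$. Thus $\kappa_0^2\alpha(\alpha-1)/2-\psi(\alpha)$ is convex and vanishes at $0$ and $1$, so it is nonnegative for $\alpha\ge1$. The signs of its slopes at $0$ and $1$ also show that the KL divergence between $\bar\pi_\sigma$ and $\lambda\bar\pi_\sigma$ is at most $\kappa_0^2/2$ in either direction.

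Successive conditioning gives $\mathbb E_PL^\alpha\le e^{\alpha(\alpha-1)K_t}$. Hölder's inequality then gives the first claim.

For (A.2), we may assume that the bracket is positive. Let $v=u-\sqrt{2\log C}$. Then $P(E)\le Ce^{-u^2/2}\le e^{-v^2/2}$. Choosing $\alpha=v/\sqrt{2K_t}$, or letting $\alpha\to\infty$ if $K_t=0$, gives $Q(E)\le e^{-(v-\sqrt{2K_t})^2/2}$. Finally, $\sqrt{2K_t}\le D/\sigma+\kappa\sqrt t$. ∎

**Lemma A.2.** *The probability of a noise fault by round $t$ is at most $tq$.*

*Proof.* If $\|A(a)\|\le\gamma$, then $\|n_j\|\le\sigma\max_{i\le j}\|\xi_i\|/(1-\gamma)$. A Gaussian union bound over rounds and coordinates gives the claim.

In the diagonal case, fix a coordinate $i$ and put $V_j=\exp(n_{j,i}^2/(4\sigma^2))$. Let $a$ be the corresponding diagonal entry in round $j$, and let $\phi=2a^2/(1+a^2)\in[0,1]$. Integrating over $\xi_{j+1}$ gives

$$\mathbb E[V_{j+1}\mid\text{past}]=\sqrt{2-\phi}\;V_j^\phi\le(\sqrt e)^{1-\phi}V_j^\phi\le V_j+2.$$

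Since $\mathbb EV_1=\sqrt2$, the process $V_j+2(t-j)$, for $j\le t$, is a nonnegative supermartingale with initial mean at most $2t$. A noise fault forces $V_j>e^{r^2/(16m\sigma^2)}$ in some coordinate. Apply the maximal inequality and sum over coordinates. ∎

Under the stationary pooled chain, a given round has a sampling fault with probability at most $\varepsilon$. Indeed, $z$ is Gaussian, the replica has law $\rho$, and removing the weight $\lambda$ multiplies the bound $\Delta$ by at most $e^{\kappa_0}$.

### A.3 Proof of Theorem 3

**(a)** Let $S_t=\sum_{j\le t}c(\tilde s_j,\tilde a_j,s_{j+1})$. By Corollary 5.2(a), the event $\{S_t>\sqrt{5t}\,Bu\}$ has stationary probability at most $e^{-u^2/2}$. Apply (A.2) with

$$u=\Gamma+\kappa\sqrt t+\sqrt{2\log(2t^2/p)}.$$

The resulting bounds $p/(2t^2)$ sum to less than $p$. Before the first fault, each actual cost exceeds the replica's cost by at most $\omega$.

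**(b)** In a round before the first fault, the run stops exactly when the replica does. Combine Corollary 5.2(b), the inequality $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$, and (A.2) with $u=\pi\sqrt t/(H+1)$.

**(c)** Take $s_1=\hat s_1$. Let the starred episode have the law, under $P$, of the replicas up to their first stop.

The stationary pooled chain stops in any given round with probability $1/\bar H$. After a stop it has the law of the replicas under $P$, because the state is reset and $A(\mathsf{stop})=0$. For a bounded function $f$ of a round, decompose according to the last stop before round $t$:

$$\mathbb Ef(R)=\frac1{\bar H}\sum_{j<t}\mathbb E_P\big[f(R_j);\,\tau^\star\ge j\big]+\mathbb E\big[f(R_t);\text{ no stop before }t\big].$$

The last term tends to zero by Corollary 5.2(b). Together with (2.1), this proves the occupancy identity. It also shows that $\mathbb E_P\tau^\star=\bar H$, and that the starred episode contains a sampling fault with probability at most $\bar H\varepsilon$.

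Up to the first replica stop, the chain rule gives $\mathrm{KL}(P\|Q)\le\bar H\kappa^2/2$. By Pinsker's inequality, we can couple the two replica episodes, including their sampling-fault indicators, so that they differ with probability at most $\kappa\sqrt{\bar H}/2$.

Let $t_0=\lfloor\sqrt{\bar H/q}\rfloor$. Markov's inequality gives $P(\tau^\star>t_0)\le\sqrt{\bar Hq}$. Lemma A.2 bounds the probability of a noise fault by round $t_0$ by the same amount. Outside these four events, the run has no fault through round $\tau^\star$ and its replicas form the starred episode. ∎

### A.4 Proof of Proposition 3.4

**(a)** Under $P$, a sampling fault occurs by round $t$ with probability at most $Ct\varepsilon$. Apply Lemma A.1 with $\alpha=2$, and add the bound from Lemma A.2.

**(b)** Given the past and $y_j$, the replica has density proportional to

$$\lambda(y_j,a)\exp\big(-\|y_j-o(s)\|^2/(2\sigma^2)\big)$$

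relative to $\rho$. By absolute continuity, the replica lies in $\mathcal G$ and $o(s_{j+1})\in\mathcal O$ almost surely. Also $o(s_1)\in\mathcal O$ almost surely.

Let $u_j=\|y_j-o(s_j)\|$. The ball of radius $\sigma$ around $o(s_j)$ contributes at least $N^{-1}e^{-(u_j+\sigma)^2/(2\sigma^2)}$ to the normalizing constant of the unweighted posterior. Hence

$$Q\big(\|z_j\|>u_j+\sigma+\sigma x\mid\text{past},y_j\big)\le e^{\kappa_0}Ne^{-x^2/2}.$$

Gaussian concentration gives $Q(\|\xi_j\|>\sqrt m+x)\le e^{-x^2/2}$.

Until one of these events or a fault occurs, (A.1) gives

$$\|z_1\|\le D+2\sigma(\sqrt m+x),\qquad\|z_{j+1}\|\le\gamma\|z_j\|+b+2\sigma(\sqrt m+x).$$

The same right-hand sides bound $u_1$ and $u_{j+1}$, and $\|n_j\|\le\sigma(\sqrt m+x)/(1-\gamma)$. By (3.1), all of $\|z_j\|$, $u_j$ and $\|n_j\|$ are at most $r/2$. The only remaining fault is $d(\hat a_j,\tilde a_j)>\delta$, which has conditional probability at most $\Delta_\infty$. Sum over $j\le t$. ∎

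## Appendix B: Lower Bounds

### B.1 Proof of Theorem 2(b)

States are real numbers, and a real action $a$ moves $s$ to $s+a$. Let $\vartheta=\pi/(H+1)$, $v_h=\sin(h\vartheta)$ and $Z=\sum_{h=1}^Hv_h^2$.

An episode visits $s_h=X+\log v_h$ for $h=1,\dots,H$, where $X$ is exponential with rate $2$. Its actions are $a_h=\log(v_{h+1}/v_h)$ for $h<H$, and $a_H=\mathsf{stop}$. They are distinct because $\log\sin$ is strictly concave.

At any $s\ge0$, the density of $s_h$ is $2e^{-2s}v_h^2$. Therefore $\bar\pi(a_h\mid s)=v_h^2/Z$. Define

$$\pi_0(a_h)=\frac{v_hv_{h+1}}{Z\cos\vartheta}.$$

This is a probability distribution, since $v_{h-1}+v_{h+1}=2v_h\cos\vartheta$. It never stops, since $v_{H+1}=0$.

The map $h\mapsto H-h$ preserves $\pi_0$ and negates $a_h$, so $\pi_0$ has mean zero. Consequently, for $s\ge0$,

$$\mathrm{KL}\big(\pi_0\,\|\,\bar\pi(\cdot\mid s)\big)=\sum_{h<H}\pi_0(a_h)(a_h+g_H)=g_H.$$

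For $H\ge3$ we have $a_1=\log(2\cos\vartheta)>0$. Mixing a small mass on $a_1$ into $\pi_0$ makes the mean positive and keeps the divergence below $k$. Let the imitator use this mixture on $s\ge0$ and $\bar\pi$ elsewhere.

With positive probability the imitator starts in $[0,\infty)$. A random walk with bounded steps and positive mean then stays there forever with positive probability, and on that event it never stops. ∎

### B.2 Proof of Proposition 3.5

Let $L=W/2$. The states are $1,\dots,L$, and the actions $\pm1$ move one site, with moves past an end leaving the state unchanged. The demonstrator plays $+1$ at sites $1,\dots,L$, then $-1$ at sites $L,\dots,1$, and repeats, with a uniform initial phase. Every window of $W$ steps visits each site twice, and $\bar\pi$ is a fair coin.

**(a)** The cost $\mathbf 1\{s>L/2\}$ has $J_W=1/2$. Let the imitator play $+1$ with odds $e^\kappa$. Its log-density relative to $\bar\pi$ lies in $[-\kappa,\kappa]$, so $k_t\le\kappa^2/2$, as in the proof of Lemma A.1. Its stationary law is proportional to $e^{\kappa s}$. The long-run cost is therefore

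$$\frac1{1+e^{-\kappa L/2}}=\frac12+\frac12\tanh(W\kappa/8).$$

**(b)** Put $i=L/4$, $j=3L/4+1$ and $t=W^2/32=L^2/8$. The costs $\mathbf 1\{s<j\}$ and $\mathbf 1\{s>i\}$ both have $J_W=3/4$.

If the claim fails, the policy reaches $j$ from $1$ within $t$ steps with probability above $1/2$, and likewise reaches $i$ from $L$. Moves are between neighbors, so the same bounds hold from every state below $j$ and above $i$, respectively. The expected commute time between $i$ and $j$ is then at most $4t=L^2/2$.

Deleting the time spent outside $[i,j]$ only shortens the commute, and it leaves an irreducible birth–death chain. If its edge conductances are $c_e$, the commute-time identity and Cauchy–Schwarz bound the commute time below by

$$2\sum_ec_e\sum_ec_e^{-1}\ge2(j-i)^2>L^2/2.$$

This is a contradiction.

**(c)** Let $o(s)=s$ and $A=0$, and let an action in $\mathbb R^m$ set the next state. The demonstrator starts at $0$, moves to a draw from $\mathcal N(0,\sigma^2I)$, and stops.

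Write $\psi_k$ for the density of $\mathcal N(0,k\sigma^2I)$. At input $y$, the sampler $\bar\pi_\sigma$ stops with probability $\psi_2(y)/(\psi_1(y)+\psi_2(y))$. Otherwise it moves to a fresh draw from $\psi_1$.

With inference-time noise, the inputs and actions follow the pooled chain exactly. Hence $\mathbb E\tau=2$, by the occupancy identity in Appendix A.3.

Without that noise, the first round stops with probability at most $\psi_2(0)/\psi_1(0)=2^{-m/2}$. Each later round stops with conditional probability

$$\int\frac{\psi_1\psi_2}{\psi_1+\psi_2}\le\int\sqrt{\psi_1\psi_2}=(8/9)^{m/4}.$$

A union bound over the first $t$ rounds completes the proof. ∎
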